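\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{An iterated logarithm threshold for gradient descent on spiked landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask what fraction of the sphere gradient descent carries to a planted spike of degree $k\geq3$ when its running time is unlimited. We answer this for the landscapes of Ben Arous, Gheissari and Jagannath in which the noise is quadratic. Recovery sets in sharply at an explicit multiple of $(N/\log\log N)^{(k-2)/2}$. The critical window is described by a Gumbel law, and inside it the recovery time is a random power of $N$. Polynomially below the threshold, we find the stretched exponential volume of the basin of attraction, with its constant. Polynomially above it, for odd $k$, the probability of failure is $N^{-2\vartheta/3+o(1)}$ however strong the signal is, where $\vartheta$ is the persistence exponent of the three-dimensional heat equation. The mechanism is aging: the noise gives the descent a new chance to find the spike each time its age doubles.
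\end{abstract}
\maketitle

\section{Introduction}

A deterministic descent seems to have a single chance of finding a planted signal: either its starting point is correlated enough with the signal, or it is not. We show that a random landscape can offer it many chances, and that their number fixes the algorithmic threshold.

To understand tensor PCA, Ben Arous, Gheissari and Jagannath \cite{BGJ} introduced the landscapes
\begin{equation}\label{eq:family}
H(x)=H_0(x)-N\lambda\, m(x)^k,\qquad m(x)=(x,v)/\sqrt N,
\end{equation}
on the sphere $\mathcal S^N$ of radius $\sqrt N$ in $\R^N$. Here $v$ is a unit vector and $H_0$ is a centered Gaussian field with covariance $N\xi((x,x')/N)$. Tensor PCA is the case $\xi(t)=t^k$. For every $\xi$ and every $k>2$, they proved that gradient descent and Langevin dynamics, started uniformly in the upper hemisphere, recover $v$ in bounded time if $\lambda=N^\alpha$ with $\alpha>(k-2)/2$. They predicted that efficient recovery is impossible once the curvature of the signal at $m\asymp N^{-1/2}$ vanishes, that is, once $\lambda=o(N^{(k-2)/2})$. Their refutation theorem concerns positive temperature and Gibbs initial data. It rests on free energy wells and does not apply to gradient descent.

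The recovery theorem for gradient descent was extended to several spikes by Ben Arous, Gerbelot and Piccolo \cite{BGP}. For tensor power iteration, Wu and Zhou \cite{WZ} showed that the threshold lies below $N^{(k-2)/2}$ by a polylogarithmic factor. Theirs is the closest antecedent of the gain found here. Smaller exponents can be reached by changing the algorithm, for instance by averaging \cite{BCR,DS}. For gradient descent itself, with $k\ge3$ and nonlinear noise, we know of no refutation valid for all times and of no threshold identified up to its constant.

At zero temperature the natural object is the basin of attraction of the spike, so we ask: \emph{what is the volume of this basin?} We answer this for quadratic noise, $\xi(t)=t^2/2$. The noise then has only $2N$ critical points, so this case is a direct test of the thesis of \cite{BGJ} that the obstruction to recovery is not topological complexity. We find that the predicted exponent $(k-2)/2$ is correct, even with unlimited time. The curvature criterion, however, misses the threshold by a factor of order $(\log\log N)^{(k-2)/2}$. We also find that for odd $k$ the noise delivers almost all of the lower hemisphere to the spike, although without noise no point of it would get there. Our proofs use the linearity of the gradient of the noise, and we make no claim about tensor noise.

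Several ingredients are borrowed. The solution of the unspiked quadratic dynamics by an integrating factor, and its aging, go back to Cugliandolo and Dean \cite{CD} and Ben Arous, Dembo and Guionnet \cite{BDG}. The end of aging at time $N^{2/3}$ was studied by Fyodorov, Perret and Schehr \cite{FPS}. For dynamics with a spike of degree two, see \cite{BM,GGY}. The idea that gradient descent finds a signal when the states it visits undergo a Baik--Ben Arous--P\'ech\'e (BBP) transition appears in the physics work of Sarao Mannelli et al.\ \cite{SM}.

\section{Statements of main results}

Fix an integer $k\geq3$. Let $A$ be a GOE matrix with $\E A_{ij}^2=(1+\delta_{ij})/N$, and take $H_0(x)=-\frac12(x,Ax)$ in \eqref{eq:family}. Other multiples of $\xi(t)=t^2$ are obtained by rescaling time and $\lambda$. Gradient descent is the solution of $\dot X_t=-\nabla H(X_t)$, $X_0=x$, where $\nabla$ is the spherical gradient. With $\vol$ the normalized volume measure, set
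\[
\tau(x)=\inf\{t\ge0: m(X_t)^k\geq 1/2\},\qquad V_N=\vol(\tau<\infty).
\]
The constant $1/2$ could be replaced by any number in $(0,1)$. Indeed,
\begin{equation}\label{eq:strong}
|\dot m-k\lambda m^{k-1}(1-m^2)|\leq\|A\|,
\end{equation}
so when $\lambda\to\infty$, a positive correlation of order one becomes $1-o(1)$ in time $o(1)$ and stays so. Volumes are functions of $A$, and their limits as $N\to\infty$ are taken in probability.

\subsection{The threshold and the recovery time}
Define
\begin{equation}\label{eq:h}
h=\frac N2\Big(\frac{k-2}{k-1}\Big)^2\big(k(k-1)\lambda\big)^{-\frac2{k-2}},\qquad
\omega_k=\begin{cases}\sqrt6/(8\pi)&k\text{ odd},\\ \sqrt6/(4\pi)&k\text{ even}.\end{cases}
\end{equation}
The regime of vanishing curvature is exactly the regime $h\to\infty$. Our main result gives the law of the recovery time throughout this regime, on all time scales.

\begin{theorem}\label{thm:main}
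If $0<\lambda=o(N^{(k-2)/2})$, then
\[
\sup_{t\geq1}\Big|\vol(\tau>t)-\big(t\wedge N^{2/3}\big)^{-\omega_ke^{-h}}\Big|\longrightarrow0 .
\]
\end{theorem}

The value of $\lambda$ at which $h=\log\log N$ is
\[
\lambda_c=\frac{(k-2)^{k-2}}{k\,(k-1)^{k-1}}\Big(\frac{N}{2\log\log N}\Big)^{\frac{k-2}2},
\]
and the following is immediate.

\begin{corollary}
Let $0<\lambda=o(N^{(k-2)/2})$.
\begin{enumerate}
\item If $\limsup\lambda/\lambda_c<1$, then $V_N\to0$. If $\liminf\lambda/\lambda_c>1$, then $V_N\to1$.
\item If $h-\log\log N\to x\in\R$, then $V_N\to1-\exp(-\frac23\omega_ke^{-x})$. Moreover, $\vol(\tau>N^b)\to\exp(-b\,\omega_ke^{-x})$ for $0<b\leq2/3$.
\item If $h-\log\log N\to-\infty$, then under $\vol$ the variable $\omega_ke^{-h}\log\tau$ is asymptotically exponential with mean one.
\end{enumerate}
\end{corollary}

Item (3) is an Arrhenius law at zero temperature, with barrier $h$ and with time replaced by its logarithm.

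\subsection{Refutation below the threshold}
The same quantity $h$ governs the basin far below $\lambda_c$.

\begin{theorem}\label{thm:hard}
Let $\lambda=N^\alpha$ with $0<\alpha<(k-2)/2$. Then $h^{-1}\log V_N\to-1$.
\end{theorem}

Thus recovery requires $e^{(1+o(1))h}$ independent uniform restarts, even if each run lasts forever. The lower bound on $V_N$ comes from points with $|m|=o(\lambda^{-1/(k-2)})$, where the curvature of the signal is still negligible. These points are analogues of the equatorial passes of \cite{BGJ}.

\subsection{The lower hemisphere}
Let $\zeta$ be the smooth centered stationary Gaussian process with
\[
\E\,\zeta(0)\zeta(r)=\cosh(r/2)^{-3/2},\qquad\text{and let}\qquad
\vartheta(a)=-\lim_{S\to\infty}\frac1S\log\PP\Big(\max_{[0,S]}\zeta\leq a\Big).
\]
The number $\vartheta=\vartheta(0)\in(0,\infty)$ is the persistence exponent of the heat equation on $\R^3$ started from white noise \cite{DM}. Simulations give $\vartheta\approx0.238$ \cite{MSBC}.

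\begin{theorem}\label{thm:odd}
Let $k$ be odd and $\lambda\geq N^\alpha$ for some $\alpha>(k-2)/2$. Then
\[
\frac{\log(1-V_N)}{\log N}\longrightarrow-\frac23\,\vartheta .
\]
\end{theorem}

\subsection{Ideas of proofs}
Put
\[
y_t=(X_t,v),\qquad \gamma=\lambda N^{-(k-2)/2},\qquad f(y)=k\gamma y^{k-1},\qquad\theta=\frac1{k-1}.
\]
The signal exerts the force $f(y_t)v$. Let $Z(t)$ be the value that $y_t$ would take without a signal. We show that
\[
y_t\approx Z(t)+\int_0^t\Gamma(t-s)f(y_s)\,ds
\]
for an explicit probability density $\Gamma$. At late times $Z$ varies slowly, so $y$ follows the stable solution of $y=Z+f(y)$. This solution disappears when $y$ reaches the point $y_*>0$ with $f'(y_*)=1$, where the curvature of the signal equals the BBP threshold. At that moment $Z$ equals $u=(1-\theta)y_*$, and $u^2/2$ is the number $h$ in \eqref{eq:h}.

Recovery is therefore a level crossing problem for $Z$. Because the noise dynamics ages, $Z(t)\approx\zeta(\log t)$ for $1\ll t\ll N^{2/3}$. The maximum of $\zeta$ over this range is about $\sqrt{2\log\log N}$, which gives $\lambda_c$. At later times, monotonicity of the energy confines the flow near the top eigenvectors of $A$, and these carry too little of $v$ for another crossing.

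For Theorem~\ref{thm:hard} we must also rule out cheaper crossings at bounded times. There we dominate the signal by a quadratic spike of strength $\theta$, and this comparison loses nothing in the constant. For Theorem~\ref{thm:odd}, the signal pins the flow to the equator until the force of the noise along $v$ first becomes positive.

\section{Preliminaries: random matrices and Gaussian processes}

Constants $C,c>0$ depend only on $k$ unless indicated otherwise, and $N$ is always large.

\subsection{The spectral measure of the spike}
Write $A=O\operatorname{diag}(a_1\geq\dots\geq a_N)O^T$, with $O$ Haar distributed and independent of the eigenvalues. Conditioning on $A$ includes conditioning on $O$. The index $i$ refers to coordinates in this eigenbasis, so $(v_i)$ is a uniform unit vector independent of $(a_i)$. Set $B=a_1I-A$ and $b_i=a_1-a_i$, and let
\[
\varrho=\sum_iv_i^2\delta_{b_i},\qquad\bar\varrho=\frac1N\sum_i\delta_{b_i},\qquad\rho(db)=\frac{\sqrt{b(4-b)}}{2\pi}\mathbf 1_{[0,4]}(b)\,db.
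\]
Denote their Laplace transforms by $K$, $\bar K$ and $\Gamma$, so that $K(t)=(v,e^{-tB}v)$. In terms of modified Bessel functions, $\Gamma(t)=e^{-2t}I_1(2t)/t$, and its convolution powers are $\Gamma^{*n}(t)=ne^{-2t}I_n(2t)/t$ \cite[II.7, XIII.3]{F}. Since $I_n\leq I_1$,
\begin{equation}\label{eq:Gamma}
\int_0^\infty\Gamma=1,\qquad\Gamma^{*n}\leq n\Gamma,\qquad\Gamma(t)\asymp(1+t)^{-3/2}.
\end{equation}
Also $\Gamma(t)=(1+O(1/t))\Gamma_*(t)$, where $\Gamma_*(t)=t^{-3/2}/(2\sqrt\pi)$.

\begin{lemma}\label{lem:spec}
There are a deterministic sequence $\Lambda=N^{o(1)}$ and events $\Omega_N$ with $\PP(\Omega_N)\to1$, on which $\|A\|\leq5/2$, $b_2\geq N^{-2/3}/\Lambda$, and for all $b\geq0$,
\[
|\varrho[0,b]-\rho[0,b]|+|\bar\varrho[0,b]-\rho[0,b]|\leq\Lambda\big(N^{-1}+N^{-1/2}(b\wedge5)^{3/4}\big).
\]
\end{lemma}

\begin{proof}
The rigidity theorem \cite{EYY} states that, with probability tending to one, $a_1$ and $-a_N$ are within $N^{-2/3+o(1)}$ of $2$, and the number of eigenvalues in every half-line is within $N^{o(1)}$ of $N$ times its semicircle mass. The density of $\rho$ is at most $\sqrt b$. Hence the error for $\bar\varrho$ is at most $N^{o(1)}(N^{-1}+N^{-2/3}b^{1/2})$, which suffices by Young's inequality.

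Write $(v_i)$ as a normalized Gaussian vector. Bernstein's inequality gives $|\sum_{i\leq n}v_i^2-n/N|\leq N^{-1+o(1)}\sqrt n$ for all $n$ simultaneously, with probability tending to one. Taking $n=N\bar\varrho[0,b]$ gives the bound for $\varrho$. Both errors vanish for $b\geq5$.

Finally, $N^{2/3}b_2$ converges in law to the gap between the two lowest eigenvalues of the stochastic Airy operator, which is almost surely positive \cite{RRV}.
\end{proof}

We work on $\Omega_N$ from now on, so $0\le B\le5$. Integration by parts gives
\begin{equation}\label{eq:K0}
|K(t)-\Gamma(t)|\leq\int_0^\infty te^{-tb}|\varrho[0,b]-\rho[0,b]|\,db\leq C\Lambda\big(N^{-1}+N^{-1/2}(1+t)^{-3/4}\big).
\end{equation}
Consequently, for each fixed small $\eta>0$,
\begin{gather}
K=(1+O(N^{-\eta/2}))\,\Gamma\quad\text{on }[0,4N^{2/3-\eta}],\label{eq:K1}\\
K(t)\leq C(1+t)^{-7/5}\quad\text{on }[0,2N^{7/10}],\qquad\int_0^{N^{7/10}}|K-\Gamma|\leq N^{-1/4}.\label{eq:K2}
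\end{gather}
The same estimates hold for $\bar K$.

\subsection{Level crossings}
Let $g$ be a standard Gaussian vector and $U_t$ a smooth curve of length $\ell$ on the unit sphere. Rice's formula for the mean number of upcrossings gives, for $a\geq0$,
\begin{equation}\label{eq:rice}
\PP\Big(\sup_t\,(g,U_t)\geq a\Big)\leq\Big(\frac12+\frac{\ell}{2\pi}\Big)e^{-a^2/2}.
\end{equation}

We also use the following classical theorem \cite[Sections 8.2 and 11.1]{LLR}. Consider a centered stationary Gaussian process whose covariance is $1-\kappa r^2/2+o(r^2)$ at zero and $o(1/\log r)$ at infinity. Let $u\to\infty$ and $Se^{-u^2/2}\to s\in(0,\infty)$. Then the events that the process stays below $u$ on $[0,S]$, and that it stays above $-u$ there, are asymptotically independent, and each has limiting probability $\exp(-s\sqrt\kappa/2\pi)$. For $\zeta$ we have $\kappa=3/8$. So, with $\omega=\sqrt6/(8\pi)$,
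\begin{equation}\label{eq:extreme}
\PP\Big(\max_{[0,S]}\zeta\leq u\Big)\to e^{-\omega s},\qquad\PP\Big(\max_{[0,S]}|\zeta|\leq u\Big)\to e^{-2\omega s}.
\end{equation}

Since $\zeta$ is positively correlated, Slepian's inequality and subadditivity show that $\vartheta(a)$ exists and is finite for every $a\in\R$. Gaussian measures are log-concave, so $a\mapsto\vartheta(a)$ is convex and hence continuous.

\section{Confinement and recovery under Condition R}\label{sec:det}

This section is deterministic. Write $X_0=\sqrt N g/|g|$ with $g\in\R^N$, and define
\[
z(t)=(v,e^{-tB}g),\qquad\nu_0(t)=|e^{-tB}g|/\sqrt N,\qquad Z(t)=z(t)/\nu_0(t).
\]
The function $\nu_0$ is nonincreasing and log-convex. Fix a large absolute constant $C_0$, and write $\ve(t)=(1+t)^{-3/10}$.

\begin{definition}
We say that $g$ satisfies \textbf{Condition R} up to time $T$ if
\[
C_0^{-1}(1+t)^{-4/5}\leq\nu_0(t)\leq C_0(1+t)^{-7/10}\qquad\text{for all }t\leq T.
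\]
\end{definition}

\subsection{Reduction to one dimension}
For a continuous function $f_t$, consider the flow on $\mathcal S^N$ whose velocity is the tangential part of $AX+f_tv$. Gradient descent is the case $f_t=f(y_t)$. Explicitly,
\begin{equation}\label{eq:flow}
\dot X=-BX+f_tv+d(t)X,\qquad d(t)=\frac{(X_t,BX_t)-y_tf_t}{N}.
\end{equation}
Define $\nu$ by $\dot\nu=-d\,\nu$ and $\nu(0)=\nu_0(0)$. Duhamel's formula gives
\begin{equation}\label{eq:duh}
\nu(t)X_t=e^{-tB}g+\int_0^te^{-(t-s)B}v\,\nu(s)f_s\,ds.
\end{equation}
Taking the inner product with $v$,
\begin{equation}\label{eq:volt}
y_t=\frac{z(t)}{\nu(t)}+\int_0^tR(t,s)f_s\,ds,\qquad R(t,s)=K(t-s)\frac{\nu(s)}{\nu(t)}>0.
\end{equation}

\begin{proposition}\label{prop:red}
Suppose that Condition R holds up to time $T\leq N^{7/10}$, and that
\[
N^{-1/2}(1+T)^{7/10}\sup_{t\leq T}|f_t|\to0.
\]
Then, uniformly in $s\leq t\leq T$,
\[
\frac{\nu(s)}{\nu_0(s)}=1+o(1)\ve(t),\qquad\int_0^t|R(t,s)-\Gamma(t-s)|\,ds\leq C\ve(t).
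\]
\end{proposition}

\begin{proof}
Let $\bar f=\sup_{t\le T}|f_t|$. By \eqref{eq:K2}, $|e^{-rB}v|=K(2r)^{1/2}\leq C(1+r)^{-7/10}$. As long as $\nu\leq2\nu_0$, \eqref{eq:duh} therefore gives
\[
|\nu(t)-\nu_0(t)|\leq\frac{C\bar f}{\sqrt N}\int_0^t\frac{ds}{(1+t-s)^{7/10}(1+s)^{7/10}}\leq\frac{C\bar f}{\sqrt N}(1+t)^{2/5}\nu_0(t).
\]
The factor in front of $\nu_0(t)$ is increasing in $t$ and is $o(1)\ve(t)$. By continuity, $\nu\leq2\nu_0$ holds on all of $[0,T]$, and the first claim follows.

Let $R_0(t,s)=K(t-s)\nu_0(s)/\nu_0(t)$, which is at least $K(t-s)$. By the first claim and \eqref{eq:K2}, it remains to show that $\int_0^t(R_0(t,s)-K(t-s))ds\leq C\ve(t)$. We may assume $t\geq2$. For $s\leq t/2$ we have $R_0\leq Ct^{-3/5}(1+s)^{-7/10}$. For $s\geq t/2$, convexity gives $\nu_0(s)-\nu_0(t)\leq2(t-s)\nu_0(t/2)/t$, so the integrand is at most $C(1+t-s)^{-2/5}t^{-9/10}$. Both bounds integrate to $O(t^{-3/10})$.
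\end{proof}

\subsection{Confinement near the equator}
In the rest of this section $f_t=f(y_t)$. We fix a level $y_*>0$ with $f'(y_*)\leq1$, and put $u=(1-\theta)y_*$ and $h=u^2/2$. When $f'(y_*)=1$ this agrees with \eqref{eq:h}. We assume that
\begin{equation}\label{eq:standing}
1\ll h\ll N,\qquad T\leq(N/h)^{7/10},\qquad\text{Condition R holds up to time }T.
\end{equation}
Then $N^{-1/2}(1+T)^{7/10}y_*\leq C(h/N)^{1/100}$, so Proposition~\ref{prop:red} applies for as long as $|y|=O(y_*)$. Let
\[
\sigma=\inf\{t:|y_t|\geq y_*\},\qquad u_-=\begin{cases}y_*&k\text{ odd},\\u&k\text{ even}.\end{cases}
\]
Note that $\sigma\leq\tau$, and that $|f(y_t)|\leq\theta|y_t|$ for $t<\sigma$. The next three lemmas control $\sigma$ at intermediate, bounded and late times.

\begin{lemma}\label{lem:mid}
If $0<\sigma\leq T$, then $Z(\sigma)\geq(1-C\ve(\sigma))u$ or $Z(\sigma)\leq-(1-C\ve(\sigma))u_-$.
\end{lemma}

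\begin{proof}
At $t=\sigma$, the integral in \eqref{eq:volt} has absolute value at most $\theta y_*(1+C\ve(\sigma))$. For odd $k$ it is nonnegative. Now use $|y_\sigma|=y_*$ and the estimate on $\nu/\nu_0$.
\end{proof}

\begin{lemma}\label{lem:early}
Fix $T_0\le T$ independent of $N$. There is a seminorm $\Psi$ on $\R^N$, determined by $A$ and $T_0$, such that for every $g$,
\[
\Psi(g)\leq C(T_0)\max_{t\leq T_0}|z(t)|,\qquad\Psi(g)\leq\frac{1+o(1)}{1-\theta}\,|g|.
\]
If $\nu_0(t)^2=(1+o(1))\Gamma(2t)$ on $[0,T_0]$ and $\sigma\leq T_0$, then $\Psi(g)\geq(1-o(1))y_*$.
\end{lemma}

\begin{proof}
Let $Q=\sum_{n\geq1}\theta^nK^{*n}$, and define
\[
\Psi(g)=\max_{t\leq T_0}\Gamma(2t)^{-1/2}\big(|z(t)|+(Q*|z|)(t)\big).
\]
Since $K\le1$, we have $Q(t)\leq e^t$, which gives the first bound. Up to time $\sigma$, \eqref{eq:volt} gives $|\nu y|\leq|z|+\theta K*|\nu y|$. Iterating, $|\nu y|\leq|z|+Q*|z|$, and evaluating at $\sigma$ proves the last claim.

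For the second bound let $B_\theta=B-\theta vv^T$. Duhamel's formula shows that
\[
Q(t)=\theta(v,e^{-tB_\theta}v),\qquad e^{-tB_\theta}v=e^{-tB}v+\int_0^tQ(t-s)e^{-sB}v\,ds.
\]
Since $|z(s)|\leq\sum_i|g_i||v_i|e^{-sb_i}$ and $Q\geq0$, Cauchy--Schwarz gives $|z(t)|+(Q*|z|)(t)\leq|g|\,|e^{-tB_\theta}v|$. Finally, by \eqref{eq:K1} and \eqref{eq:Gamma},
\[
|e^{-tB_\theta}v|^2=\sum_{n\geq1}\theta^{n-1}K^{*n}(2t)\leq\Gamma(2t)\sum_{n\geq1}n\theta^{n-1}(1+o(1))^n=\frac{1+o(1)}{(1-\theta)^2}\,\Gamma(2t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:late}
Let $D\geq1+\log(\nu_0(T/4)/\nu_0(T/2))$, and suppose that $NK(T/(50D))=o(h)$. If $\sigma>T$, then $\sigma=\infty$.
\end{lemma}

\begin{proof}
We have $\int_{T/4}^{T/2}d(t)\,dt=\log(\nu(T/4)/\nu(T/2))\leq D$. Hence $d(s)\leq4D/T$ for some $s\leq T/2$. By \eqref{eq:flow},
\[
d(t)=\frac2NH(X_t)+a_1-\frac{(k-2)\gamma y_t^k}{N}.
\]
The energy is nonincreasing, and $(k-2)\gamma|y_t|^k\leq y_*^2/2$ up to time $\sigma$. Also $y_*^2/N\leq1/T$ by \eqref{eq:standing}. It follows that $d(t)\leq\bar d:=5D/T$ for $T/2\leq t\leq\sigma$.

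Suppose that $T<\sigma<\infty$. The modes with $b_i\leq10\bar d$ contribute to $|y_\sigma|$ at most
\[
(N\varrho[0,10\bar d])^{1/2}\leq\big(eNK(T/(50D))\big)^{1/2}=o(y_*).
\]
For the other modes, $b_i-d(t)\geq0.9\,b_i$ on $[T/2,\sigma]$, and \eqref{eq:flow} gives
\[
|X_{\sigma,i}|\leq e^{-0.45\,b_iT}|X_{T/2,i}|+\frac{\theta y_*|v_i|}{0.9\,b_i}.
\]
Multiply by $|v_i|$ and sum. The first terms give at most $(NK(0.9T))^{1/2}=o(y_*)$. Since $b_iT\geq50$ for these modes, their sum $\sum v_i^2/b_i$ is at most $(1-e^{-50})^{-1}\int_0^TK\leq1.01$. As $\theta\leq1/2$, we obtain $|y_\sigma|\leq0.6\,y_*$, a contradiction.
\end{proof}

\subsection{Escape from the equator}
We now prove a converse to Lemma~\ref{lem:mid}.

\begin{lemma}\label{lem:escape}
There is a constant $C_1$ with the following property. Assume \eqref{eq:standing} and $f'(y_*)=1$. Let $\delta\in(0,1)$, $\ell=C_1\delta^{-3}$, and $C_1\delta^{-4}\leq t_0\leq t_*\leq T-\ell-1$. Suppose that
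\begin{enumerate}
\item $\sigma>t_0$;
\item $Z\geq-(1-\delta)u_-$ and $|z|+|\dot z|\leq10u\nu_0$ on $[t_0,t_*+\ell+1]$;
\item $Z\geq(1+\delta)u$ on $[t_*,t_*+\ell]$.
\end{enumerate}
Then $\tau\leq t_*+\ell+2$. For even $k$, the same holds with $-Z$ in place of $Z$.
\end{lemma}

\begin{proof}
The last sentence follows from the symmetry $g\mapsto-g$. Put $Y=y/y_*$, so that $f(y)=\theta y_*Y^{k-1}$. Let $M=M(k)$ be a large constant, chosen in Step 2, and take $C_1$ large in terms of $M$. Let $s>t_0$ be the exit time of $Y$ from $(-1,M)$.

\emph{Step 1: $s\leq t_*+\ell$ and $Y_s=M$.} Before time $s$ we have $f\geq-\theta y_*$, and $f\geq0$ if $k$ is odd. As in Lemma~\ref{lem:mid}, an exit at $-1$ by time $t_*+\ell$ would force $Z(s)\leq-(1-C\ve(t_0))u_-$. This contradicts (2).

Suppose next that $s>t_*+\ell$. Recall that $\int_{\ell_0}^\infty\Gamma\leq C\ell_0^{-1/2}$. By \eqref{eq:volt}, Proposition~\ref{prop:red} and (3), for $t\in[t_*+\ell_0,t_*+\ell]$,
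\[
Y_t\geq(1-\theta)(1+\delta)+\theta\min_{[t-\ell_0,t]}Y^{k-1}-C(M)\big(\ve(t_0)+\ell_0^{-1/2}\big).
\]
Choose $\ell_0=C'(M)\delta^{-2}$ so that the last term is at most $\delta/4$. For all $a\geq-1$ we have $1-\theta+\theta a^{k-1}\geq a$: this is the AM--GM inequality for $a\geq0$, and the left side is nonnegative on $[-1,0]$. Hence
\[
Y_t\geq\min_{[t-\ell_0,t]}Y+\delta/4.
\]
By induction, $Y\geq-1+n\delta/4$ on $[t_*+n\ell_0,t_*+\ell]$. For $n=\lceil4(M+1)/\delta\rceil$ this interval is nonempty, and we have a contradiction.

\emph{Step 2: blow-up.} Let $w=\nu y$. Consider times $t\in[s,s+1]$ such that $y\geq0$ on $[s,t]$. Differentiating $w=z+K*(\nu f)$ and using $K(0)=1$ and $-5K\leq K'\leq0$, we get
\[
\dot w\geq\dot z+\nu f-5K*(\nu f_+)=\dot z+\nu f-5\big(w-z+K*(\nu f_-)\big).
\]
The negative part $f_-$ is at most $\theta y_*$ before $s$ and vanishes afterwards. Since $K$ is nonincreasing, Proposition~\ref{prop:red} gives $K*(\nu f_-)(t)\leq Cy_*\nu(s)$. By (2), also $|z(t)|+|\dot z(t)|\leq Cy_*\nu(s)$. From \eqref{eq:flow} we have $-yf/N\leq d\leq5$, and in particular $\nu(t)\geq e^{-5}\nu(s)$. Since $\dot y=\dot w/\nu+d\,y$, we conclude that
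\[
\dot Y\geq\theta Y^{k-1}(1-m^2)-5Y-C,
\]
with $C$ independent of $M$. Choose $M>2/\theta$ so large that the right side is at least $\theta Y^2/2$ whenever $Y\geq M$ and $m\leq1/2$. Then $m$ reaches $1/2$ by time $s+1$. Since $h\ll N$ means $\lambda\to\infty$, \eqref{eq:strong} completes the proof.
\end{proof}

\section{Regularity of the initial data}\label{sec:reg}

From now on $g$ is a standard Gaussian vector independent of $A$, so that $\vol$ is conditional probability given $A$. The first lemma is our tool for checking Condition R.

\begin{lemma}\label{lem:norm}
Let $a\geq1$. With conditional probability at least $1-CN^2e^{-a^2/2}$,
\[
|\nu_0(t)-\bar K(2t)^{1/2}|\leq Ca/\sqrt N\qquad\text{for all }t\leq N.
\]
\end{lemma}

\begin{proof}
The function $g\mapsto|e^{-tB}g|$ is $1$-Lipschitz and has second moment $N\bar K(2t)$. Its variance is at most one, so its mean is within $1$ of $(N\bar K(2t))^{1/2}$. Apply Gaussian concentration at the multiples of $1/N$. To interpolate, note that $\nu_0$ is monotone and $\bar K(2t)^{1/2}$ is $5$-Lipschitz.
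\end{proof}

\begin{lemma}\label{lem:length}
For $w\neq0$, the curve $U^w_t=e^{-tB}w/|e^{-tB}w|$ has speed at most $|BU^w_t|\leq5$. Its length on $[s,t]$ is at most
\[
\Big(\log\frac ts\cdot\log\frac{|e^{-sB/2}w|}{|e^{-tB}w|}\Big)^{1/2}.
\]
Moreover, for a deterministic interval $I$ and $a,\ell\geq0$, under the joint law of $A$ and $g$,
\begin{equation}\label{eq:tube}
\PP\Big(\max_I|Z|\geq a,\ U^g\text{ has length at most $\ell$ on }I\Big)\leq C(1+\ell)e^{-a^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
The velocity of $U=U^w$ is the tangential part of $-BU$. The function $\varphi(r)=\log|e^{-rB}w|$ is nonincreasing and satisfies $\varphi''=2|\dot U|^2$. Integration by parts and convexity give
\[
\int_s^tr|\dot U_r|^2dr\leq\tfrac12\big(s|\varphi'(s)|+\varphi(s)-\varphi(t)\big)\leq\varphi(s/2)-\varphi(t).
\]
The length bound follows by Cauchy--Schwarz.

For \eqref{eq:tube}, condition on $(a_i)$ and $(g_i)$. This fixes the curve $U^g$ in the eigenbasis, and $Z=\sqrt N(v,U^g)$ with $(v_i)$ uniform. Write $(v_i)=G/|G|$ with $G$ standard Gaussian. The event $\{|G|^2\geq N\}$ is independent of $G/|G|$ and has probability at least $c$, so \eqref{eq:rice} applies.
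\end{proof}

In particular, under Condition R the length of $U^g$ on $[0,t]$ is at most $C\log(2+t)$. We next couple $Z$ with the stationary process.

\begin{lemma}\label{lem:couple}
One can construct $g$ together with a copy of $\zeta$ that is independent of $A$, so that the following holds. Fix a small $\eta>0$ and let $1\ll t_0\leq N^{2/3-\eta}$. There is $c=c(\eta)>0$ such that, with conditional probability at least $1-e^{-t_0^c}-e^{-c\log^2N}$, for all $t\in[t_0,2N^{2/3-\eta}]$,
\[
|Z(t)-\zeta(\log t)|\leq t_0^{-c},\qquad\frac{|\dot z(t)|}{\nu_0(t)}+\Big|\frac d{dt}\zeta(\log t)\Big|\leq t_0^{-1/2}.
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\eta$. Let $W$ be a Brownian motion independent of $A$. Put $q_i=\sum_{j\leq i}v_j^2$ and $g_i=(W_{q_i}-W_{q_{i-1}})/v_i$. Given $A$, the $g_i$ are independent standard Gaussians. Moreover $z(t)=\int\psi_t\,dW$, where $\psi_t=e^{-tb_i}$ on $(q_{i-1},q_i]$ and $\psi_t=0$ on $(1,\infty)$. Define
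\[
\psi_t^*(q)=e^{-t(3\pi q/2)^{2/3}},\qquad z_*(t)=\int_0^\infty\psi_t^*\,dW,\qquad\zeta(\log t)=z_*(t)/\Gamma_*(2t)^{1/2}.
\]
Then $\E z_*(s)z_*(t)=\Gamma_*(s+t)$, so $\zeta$ has the required law.

Both $\psi_t$ and $\psi^*_t$ are nonincreasing with values in $[0,1]$. Bounding their squared $L^2$ distance by their $L^1$ distance, and computing the latter from level sets, gives
\[
\E[(z(t)-z_*(t))^2\mid A]\leq\int_0^\infty te^{-tb}\Big|\varrho[0,b]-\frac{2b^{3/2}}{3\pi}\Big|\,db\leq Ct^{-\eta/2}\,\Gamma_*(2t)
\]
on our range of times. Here we used \eqref{eq:K0} and $|\rho[0,b]-2b^{3/2}/(3\pi)|\leq Cb^{5/2}$. For $j\leq2$, the conditional variance of $t^jz^{(j)}(t)$ is $\int(tb)^{2j}e^{-2tb}d\varrho\leq CK(t)\leq C\Gamma_*(2t)$.

Now regard the four centered Gaussian processes
\[
\frac{z(t)-z_*(t)}{\Gamma_*(2t)^{1/2}},\qquad t^{-\eta/4}\zeta(\log t),\qquad t^{-\eta/4}\zeta'(\log t),\qquad\frac{t^{1-\eta/4}\dot z(t)}{\Gamma_*(2t)^{1/2}}
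\]
as functions of $r=\log t$. Each such process $F$ has variance at most $Ce^{-\eta r/2}$, and its derivative has bounded variance. From $\sup F^2\leq F(\log t_0)^2+2\int|FF'|$ we get $\E[\sup F^2\mid A]\leq Ct_0^{-\eta/4}$. By the Borell--TIS inequality, all four satisfy $\sup|F|\leq t_0^{-\eta/16}$ outside an event of conditional probability $e^{-t_0^c}$.

Finally, Lemma~\ref{lem:norm} with $a=\log N$ and \eqref{eq:K1} give $\nu_0(t)=(1+O(t^{-\eta/2}))\Gamma_*(2t)^{1/2}$. Both claims follow.
\end{proof}

\section{The law of the recovery time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both functions of $t$ in the theorem are monotone, and the second is continuous and deterministic. It therefore suffices to treat an arbitrary deterministic sequence $t_N\in[1,\infty]$, where $\tau>\infty$ means $\tau=\infty$.

Let $y_*$ solve $f'(y_*)=1$. If $h>2\log\log N$, decrease $y_*$ until $h=2\log\log N$. This changes the asserted formula only by $o(1)$. Put $S=\log(t_N\wedge N^{2/3})$. Passing to a subsequence, assume that $Se^{-h}\to s\in[0,\infty]$. We must show that $\vol(\tau>t_N)\to e^{-\omega_ks}$. The case $s=\infty$ follows from the others by decreasing $t_N$, so assume $s<\infty$. If $s>0$, then $h<2\log\log N$ for large $N$, so $y_*$ has not been decreased.

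Fix $\eta\in(0,1/50)$ and set
\[
T=N^{2/3+\eta},\qquad t_0=e^h,\qquad t_1=e^{(1-2\eta)S},\qquad t_2=t_N\wedge T,\qquad\delta=u^{-3}.
\]
Replacing $u$ by $(1+O(\delta))u$ changes $u^2/2$ by $o(1)$. Probabilities below refer to the joint law of $A$, $g$ and $\zeta$, and we discard events of vanishing probability.

\emph{Step 1: early and late times.} We may assume that $|g_1|\geq N^{-\eta}$, that $Nv_1^2\leq\sqrt h$, and that the conclusion of Lemma~\ref{lem:norm} holds with $a=\log N$. Then
\begin{equation}\label{eq:nu}
\nu_0(t)^2=(1+o(1))\Gamma(2t)\quad\text{for }t\leq N^{0.65}\vee2N^{2/3-\eta},\qquad\nu_0(t)\geq N^{-1/2-\eta}\quad\text{for all }t.
\end{equation}
These give the lower bound in Condition R up to time $T$, for $t\le N^{0.65}$ and $t\ge N^{0.65}$ respectively. The upper bound follows from Lemma~\ref{lem:norm} and \eqref{eq:K2}. So \eqref{eq:standing} holds.

Lemma~\ref{lem:late} applies with $D=\log N$, because
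\[
NK(T/(50D))\leq Nv_1^2+Ne^{-b_2T/(50D)}=o(h).
\]
Thus $\sigma>T$ implies $\sigma=\infty$.

For fixed $T_0$ we have $\E[\max_{t\leq T_0}|z|\mid A]\leq1+5T_0$, so Lemma~\ref{lem:early} lets us assume $\sigma>T_0$. By \eqref{eq:tube}, we have $\max_{[0,t_0]}|Z|<u/2$ outside an event of probability $Che^{-h/4}$. Taking $T_0$ large and applying Lemma~\ref{lem:mid}, we obtain $\sigma>t_0$. Since $\ve(t_0)=o(\delta)$, the same lemma shows that recovery by time $t_N$ requires
\begin{equation}\label{eq:cross}
Z(t)\geq(1-\delta)u\quad\text{or}\quad Z(t)\leq-(1-\delta)u_-\qquad\text{for some }t\in[t_0,t_2].
\end{equation}
By \eqref{eq:tube}, this has probability at most $C(1+S)e^{-h}$, which settles the case $s=0$.

Assume from now on that $s>0$. Then $t_0\ll t_1\ll t_N$ and $t_1\le N^{2/3-\eta}$. By \eqref{eq:tube} we may also assume that
\begin{equation}\label{eq:Zbound}
|Z|\leq(u+y_*)/2\quad\text{on }[0,2t_1].
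\end{equation}
Let $J=[\log t_0,\log t_1]$. Define $E=\{\max_J\zeta\leq u\}$ for odd $k$, and $E=\{\max_J|\zeta|\leq u\}$ for even $k$. This event is independent of $A$, and $\PP(E)\to e^{-(1-2\eta)\omega_ks}$ by \eqref{eq:extreme}. We assume the conclusions of Lemma~\ref{lem:couple}, whose errors are smaller than any power of $1/u$.

\emph{Step 2: no recovery on $E$.} The length of $U^g$ on $[t_1,t_2]$ is at most $C(1+\eta S)$, with $C$ independent of $\eta$. If $t_N\leq N^{2/3-\eta}$, this follows from Lemma~\ref{lem:length} and the first part of \eqref{eq:nu}. Otherwise $S\geq\frac12\log N$ and $t_1\geq N^{2/3-3\eta}$, and by \eqref{eq:nu} both logarithms in Lemma~\ref{lem:length} are $O(\eta\log N)$.

So \eqref{eq:cross} occurs on $[t_1,t_2]$ with probability at most $C\eta s+o(1)$. Suppose it occurs on $[t_0,t_1]$. For odd $k$, its second alternative is excluded by \eqref{eq:Zbound}. Hence the maximum that defines $E$ exceeds $(1-2\delta)u$. By \eqref{eq:extreme}, the probability that this happens on $E$ tends to zero. Therefore
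\[
\PP(E\setminus\{\tau>t_N\})\leq C\eta s+o(1).
\]

\emph{Step 3: recovery off $E$.} Let $k$ be odd. By \eqref{eq:extreme}, on $E^c$ we may assume that $\zeta(\log t_*)\geq(1+3\delta)u$ for some $t_*\in[t_0,t_1]$. Since $\ell=C_1u^9$, Lemma~\ref{lem:couple} gives $Z\geq(1+\delta)u$ on $[t_*,t_*+\ell+1]$. Hypothesis (2) of Lemma~\ref{lem:escape} follows from \eqref{eq:Zbound} and Lemma~\ref{lem:couple}. Hence $\tau\leq2t_1<t_N$.

Let $k$ be even. We must ensure that the first excursion of $|\zeta|$ to the vicinity of $u$ clears that level by a margin. Divide $J$ into $n$ equal intervals. By \eqref{eq:extreme}, outside an event of probability $Cs^2/n+o(1)$, each interval has two properties:
\begin{itemize}
\item neither $\max\zeta$ nor $\max(-\zeta)$ lies in $[(1-3\delta)u,(1+3\delta)u]$;
\item at most one of these two maxima exceeds $u$.
\end{itemize}
On $E^c$, take the first interval on which one of them exceeds $u$, say $\max\zeta$, attained at $\log t_*$. Then $\zeta(\log t_*)\geq(1+3\delta)u$, and $\zeta\geq-(1-3\delta)u$ on $[\log t_0,\log t_*]$. Lemma~\ref{lem:escape} applies as before. Letting $n\to\infty$, we have $\PP(E^c\cap\{\tau>t_N\})\to0$ for both parities.

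Since $E$ is independent of $A$, Steps 2 and 3 give
\[
\E\big|\vol(\tau>t_N)-\PP(E)\big|\leq C\eta s+o(1).
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{The basin of attraction away from the threshold}

\subsection{Proof of Theorem~\ref{thm:hard}}
Here $f'(y_*)=1$, and both $h$ and $N/h$ grow like positive powers of $N$.

\emph{Upper bound.} Set
\[
L=\sqrt{\log N},\qquad b=\Big(\frac h{LN}\Big)^{2/3},\qquad T=L/b=(N/h)^{2/3+o(1)}.
\]
By Lemma~\ref{lem:spec}, the number $j$ of indices with $b_i\leq b$ is at least $ch/L$. Recall that $\PP(\chi_j^2\leq xj)\leq(ex)^{j/2}$ for $0<x\leq1$. Take $x=e^{-CL}$, and apply Lemma~\ref{lem:norm} with $a=2\sqrt h$. Outside an event of conditional probability $CN^2e^{-2h}$, we obtain
\begin{gather*}
\nu_0(t)=(1+o(1))\Gamma(2t)^{1/2}+O(\sqrt{h/N})\qquad\text{for }t\leq T,\\
\nu_0(T)^2\geq\frac{e^{-2L}}{N}\sum_{i\leq j}g_i^2\geq e^{-CL}\frac hN.
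\end{gather*}
The first line gives the upper bound in Condition R, and the lower bound for $t\leq(N/h)^{0.65}$. The second gives the lower bound at the remaining times.

We also have $\nu_0(T/4)^2\leq Ch/N$, so we may take $D=CL$ in Lemma~\ref{lem:late}. Its hypothesis holds because, by \eqref{eq:K1},
\[
NK(T/(50D))\leq CNb^{3/2}=Ch/L.
\]

Fix a large $T_0$. By Lemmas~\ref{lem:mid}--\ref{lem:late}, recovery now requires
\[
\Psi(g)\geq(1-o(1))y_*\qquad\text{or}\qquad\max_{[0,T]}|Z|\geq(1-C\ve(T_0))u.
\]
The seminorm $\Psi$ has bounded conditional mean and Lipschitz constant at most $(1+o(1))/(1-\theta)$. Since $(1-\theta)y_*=u$, Gaussian concentration bounds the conditional probability of the first event by $e^{-(1-o(1))h}$.

By \eqref{eq:tube} with $\ell=5T$, the second event has probability at most $CT\exp(-(1-C\ve(T_0))^2h)$. By Markov's inequality, its conditional probability is at most $N$ times this, with probability tending to one. Letting $T_0\to\infty$ gives $V_N\leq e^{-(1-o(1))h}$.

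\emph{Lower bound.} Fix $\delta\in(0,1/10)$. Let $t_0=C_1\delta^{-4}$, $t_*=\log N$, $T=2\log N$ and $a=(1+2\delta)u$. Replace $g$ by $\tilde g=g+aU^v_{t_*}$. This changes $\nu_0$ by $O(\sqrt{h/N})$, and it adds $aK(t+t_*)/K(2t_*)^{1/2}$ to $z(t)$.

With conditional probability tending to one, the unshifted vector satisfies $\nu_0(t)^2=(1+o(1))\Gamma(2t)$ and $|z|+|\dot z|\leq\log^2N$ on $[0,T]$. On this event $\tilde g$ satisfies the same estimate on $\nu_0$, and hence Condition R. Moreover, for $\tilde g$ and uniformly on $[0,T]$,
\[
Z(t)=a\,\frac{\Gamma(t+t_*)}{\sqrt{\Gamma(2t)\Gamma(2t_*)}}+o(u),\qquad\frac{|\dot z(t)|}{\nu_0(t)}\leq5a+o(u).
\]
The fraction multiplying $a$ lies in $[0,1]$. It tends to $0$ on $[0,t_0]$ and to $1$ on $[t_*,t_*+\ell]$. Lemma~\ref{lem:early} therefore gives $\sigma>t_0$, and Lemma~\ref{lem:escape} gives recovery.

We have shown that the set of vectors leading to recovery has measure at least $1/2$ under a standard Gaussian shifted by a vector of norm $a$. By the Neyman--Pearson lemma,
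\[
V_N\geq\PP(\mathcal N(0,1)\geq a)=e^{-(1+o(1))(1+2\delta)^2h}.
\]
Letting $\delta\to0$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:odd}}
By rotational invariance take $v=e_1$, and let $n=N-1$. In the standard basis, write
\[
A=\begin{pmatrix}A_{11}&\mathbf c^T\\\mathbf c&A'\end{pmatrix},\qquad X=(y,X'),\qquad g=(g_0,g').
\]
The matrix $A'$ is $\sqrt{n/N}$ times a GOE matrix. The vector $v'=\mathbf c/|\mathbf c|$ is uniform and independent of $A'$, and $|\mathbf c|\to1$ in probability. Hence Lemma~\ref{lem:spec}, Proposition~\ref{prop:red} and Section~\ref{sec:reg} apply to the triple $(A',v',g')$. In this proof $B,K,z,\nu_0,Z$ and $\zeta$ refer to that triple.

With $\mu_t$ the Lagrange multiplier of the spherical constraint,
\begin{equation}\label{eq:cav}
\dot X'=A'X'+y\mathbf c-\mu X',\qquad\dot y=f(y)+(\mathbf c,X')+(A_{11}-\mu)y.
\end{equation}
Fix small $a,\eta>0$. Let $J=[\eta\log N,(\frac23-\eta)\log N]$, and use Lemma~\ref{lem:couple} with $t_0=N^\eta$. Its exceptional probability is smaller than every power of $N$.

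\emph{Lower bound.} Suppose that $g_0<0$ and that $z(t)<0$ for all $t\geq0$. By the first equation in \eqref{eq:cav}, $(v',X_t')$ is a positive multiple of $z(t)$ plus an integral of past values of $y$ against a positive kernel. At a first zero of $y$ we would have $\dot y=(\mathbf c,X')<0$, which is impossible. So $\tau=\infty$, and
\[
1-V_N\geq\tfrac12\,\PP(z<0\text{ on }[0,\infty)\mid A).
\]

The sign of $z(t)$ is that of $(g',U_t^{v'})$. We may assume that $(v'_1)^2\geq N^{-1-\eta}$, so that $K\geq N^{-1-\eta}$. By Lemma~\ref{lem:length} and \eqref{eq:K1}, the curve $U^{v'}$ has length at most $C\eta\log N$ on each of $[0,N^\eta]$ and $[N^{2/3-\eta},N^{2/3+\eta}]$. Afterwards its speed is at most $5e^{-b_2t}/|v_1'|$, so its remaining length is $o(1)$.

Thus the times outside $[N^\eta,N^{2/3-\eta}]$ split into at most $C\eta\log N$ intervals, on each of which the curve has length at most one. By \eqref{eq:rice}, $z$ is negative throughout any one of them with conditional probability at least $1/3$. The covariance $K(s+t)$ of $z$ is positive, so Slepian's inequality and Lemma~\ref{lem:couple} give
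\[
1-V_N\geq N^{-C\eta}\Big(\PP\big(\max_J\zeta\leq-a\big)-e^{-c\log^2N}\Big)\geq N^{-\frac23\vartheta(-a)-C\eta-o(1)}.
\]

\emph{Upper bound.} Set $\tilde X=\sqrt nX'/|X'|$, $\tilde y=\sqrt n\,y/|X'|$ and $p=(v',\tilde X)$. By \eqref{eq:cav}, the velocity of $\tilde X$ is the tangential part of $A'\tilde X+\tilde y\mathbf c$. This is a flow of the form \eqref{eq:flow} with force $|\mathbf c|\tilde y$. With the corresponding $\nu$ and $R$,
\begin{equation}\label{eq:p}
p_t=\frac{z(t)}{\nu(t)}+|\mathbf c|\int_0^tR(t,r)\tilde y_r\,dr.
\end{equation}
The multiplier $\mu$ cancels in the equation for $\tilde y$, which reads
\[
\dot{\tilde y}=\frac{\sqrt n}{|X'|}f(y)+|\mathbf c|\,p+\Big(A_{11}-\frac{(\tilde X,A'\tilde X+\tilde y\mathbf c)}{n}\Big)\tilde y.
\]
Since $k$ is odd, as long as $|m|\leq1/2$ we have
\begin{equation}\label{eq:ytilde}
\dot{\tilde y}\geq c\gamma\tilde y^{k-1}+|\mathbf c|\,p-C|\tilde y|,\qquad|\dot\nu/\nu|\leq C.
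\end{equation}

Put $L=\log N$, $T=2N^{2/3-\eta}$ and $\iota=N^{-(\alpha-(k-2)/2)/k}$, so that $\gamma\geq\iota^{-k}$. By Lemma~\ref{lem:norm}, and by \eqref{eq:rice} for the curve $U^{v'}$, the following hold outside an event of conditional probability $e^{-c\log^2N}$: Condition R up to time $T$, the bound $|\tilde y_0|\leq L$, and the bound $|Z|\leq L$ on $[0,T]$. Assume these and the conclusions of Lemma~\ref{lem:couple}. We claim that $\max_J\zeta>a$ then implies recovery.

Let $s$ be the first time at which $\tilde y\notin(-2L,\iota)$. Up to time $s\wedge T$, Proposition~\ref{prop:red} gives $|p|\leq CL$. By \eqref{eq:ytilde}, $\dot{\tilde y}\geq c/\iota$ whenever $\tilde y\leq-\iota$ during this period. So $\tilde y$ does not reach $-2L$, and $|\tilde y|\leq\iota$ on $[C\iota L,s\wedge T]$. Condition R and \eqref{eq:K2} give $R(t,r)\leq C$ for $r\leq1$. Hence the integral in \eqref{eq:p} is $O(\iota L^2)$ up to time $s\wedge T$.

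Choose $t_*$ with $\log t_*\in J$ and $\zeta(\log t_*)>a$. Then $Z\geq a/2$ on $[t_*,t_*+1]$. If $s>t_*+1$, then \eqref{eq:ytilde} gives $\dot{\tilde y}\geq a/4$ on this interval, contradicting $|\tilde y|\leq\iota$. Therefore $s\leq t_*+1$ and $\tilde y_s\geq\iota$.

On $[s,s+1]$, as long as $0\leq m\leq1/2$, the times $r>s$ contribute nonnegatively to \eqref{eq:p}. Since $K$ and $\nu_0$ are nonincreasing and $\nu(t)\geq c\nu(s)$, the remaining terms give $p\geq-CL$. By \eqref{eq:ytilde}, $\dot{\tilde y}\geq c\iota^{-3}\tilde y^2$ whenever $\tilde y\geq\iota$. So $m$ reaches $1/2$ within time $O(\iota^2)$, and \eqref{eq:strong} proves the claim. Consequently,
\[
1-V_N\leq\PP\big(\max_J\zeta\leq a\big)+e^{-c\log^2N}=N^{-(\frac23-2\eta)\vartheta(a)+o(1)}.
\]
Let $\eta\to0$ and $a\to0$ in the two bounds, using the continuity of $\vartheta(\cdot)$.\qed

\begin{thebibliography}{99}
\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet. Aging of spherical spin glasses. \emph{Probab. Theory Related Fields} 120, 2001.
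\bibitem{BGP} G. Ben Arous, C. Gerbelot and V. Piccolo. Permutation recovery of spikes in noisy high-dimensional tensor estimation. arXiv:2412.14650.
\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath. Algorithmic thresholds for tensor PCA. \emph{Ann. Probab.} 48, 2020. arXiv:1808.00921.
\bibitem{BCR} G. Biroli, C. Cammarota and F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances: averaged gradient descent and its application to tensor PCA. arXiv:1905.12294.
\bibitem{BM} A. Bodin and N. Macris. Rank-one matrix estimation: analytic time evolution of gradient descent dynamics. \emph{Conference on Learning Theory}, 2021.
\bibitem{CD} L. F. Cugliandolo and D. S. Dean. Full dynamical solution for a spherical spin-glass model. \emph{J. Phys. A} 28, 1995.
\bibitem{DS} A. Das and T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part II: Langevin dynamics. arXiv:2610.38206.
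\bibitem{DM} A. Dembo and S. Mukherjee. No zero-crossings for random polynomials and the heat equation. \emph{Ann. Probab.} 43, 2015.
\bibitem{EYY} L. Erd\H os, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. \emph{Adv. Math.} 229, 2012.
\bibitem{F} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.
\bibitem{FPS} Y. V. Fyodorov, A. Perret and G. Schehr. Large time zero temperature dynamics of the spherical $p=2$-spin glass model of finite size. \emph{J. Stat. Mech.}, 2015.
\bibitem{GGY} R. Gheissari, C. Grant and T. Yu. Mixing times of Langevin dynamics for spiked matrix models. arXiv:2604.20008.
\bibitem{LLR} M. R. Leadbetter, G. Lindgren and H. Rootz\'en. \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer, 1983.
\bibitem{MSBC} S. N. Majumdar, C. Sire, A. J. Bray and S. J. Cornell. Nontrivial exponent for simple diffusion. \emph{Phys. Rev. Lett.} 77, 1996.
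\bibitem{RRV} J. Ram\'irez, B. Rider and B. Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.} 24, 2011.
\bibitem{SM} S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala and L. Zdeborov\'a. Who is afraid of big bad minima? Analysis of gradient-flow in a spiked matrix-tensor model. arXiv:1907.08226.
\bibitem{WZ} Y. Wu and K. Zhou. Sharp analysis of power iteration for tensor PCA. arXiv:2401.01047.
\end{thebibliography}
\end{document}
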